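# Optimal conditioning of atomic structure-feature mappings at fixed correlation order

Claude

*Autonomous unpublished manuscript*

## Abstract

At high resolution, the neighbour density of an atomic environment is equally sensitive to all atomic displacements. We determine how much of this uniformity can survive symmetrisation, optimising over all $O(3)$-invariant descriptors that are linear in the density correlations of order at most $\nu$. We consider $N\ge 4$ identical neighbours with no minimum separation, take high-resolution limits in which the Jacobian stays bounded, and measure the worst case outside a set of measure zero. The best condition number is infinite for the power spectrum ($\nu=2$), of exact order $N^{1/4}$ for the bispectrum ($\nu=3$), and equal to one for $\nu=4$. On any compact set of generic environments the last value is attained without a limit, by finitely many smooth features. For independent, isotropically distributed neighbours and $\nu=2$, the best ratio between the root-mean-square largest and smallest singular values tends to $\sqrt{8/5}$ as $N\to\infty$.

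## Keywords

Structural descriptors, density correlations, condition number, body order

## Plain language summary

Machine-learning models of matter describe the surroundings of an atom by collecting information from small groups of its neighbours. Ideally, all deformations of the same size would change this description by the same amount. We show that groups of four neighbours can achieve this for almost all arrangements, however many neighbours there are. Groups of two or three cannot, and we find how large their worst-case imbalance must be.

## Introduction

Many descriptors of atomic environments are discretisations of the symmetrised $\nu$-point correlations of the neighbour density [1]. Examples are the power spectrum, the bispectrum [2] and the atomic cluster expansion [3]. Their ability to distinguish structures has been studied in detail. Degenerate pairs are known for $\nu=2,3$ [4] and up to $\nu=7$ [5], and the polynomial degree needed to separate all point clouds is quadratic in their size [6].

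The sensitivity of a descriptor to small deformations is a separate matter, governed by the singular values of its Jacobian [7,8,9]. The closest work to ours is that of Pozdnyakov, Zhang, Ortner, Csányi and Ceriotti [10]. They showed that the condition number of the unsymmetrised density tends to one when the smearing is narrow and the basis is converged. After symmetrisation, their mean condition numbers for random methane configurations levelled off at 10–20 for $\nu=2$ and at about 10 for $\nu=3$. This leaves open whether a better choice of basis, smearing and weights could restore uniform sensitivity, or whether the correlation order itself prevents it.

We answer this question for linear descriptors, in high-resolution limits with bounded Jacobian. The best worst-case condition number is infinite for $\nu=2$, grows as $N^{1/4}$ for $\nu=3$, and equals one from $\nu=4$ onwards. We are not aware of earlier bounds on this quantity. Work on the Euclidean distortion of orbit spaces, such as the value $\sqrt2$ for labelled clouds modulo the orthogonal group [11,12], concerns distances between arbitrary pairs of clouds and does not restrict the correlation order.

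Several of our tools are classical. The Cauchy–Binet expansion of a least-squares residual underlies volume sampling in regression [13]. We turn quadratic forms into features using Nash's theorem [14] and the quadratic partitions of unity of the IMS localisation formula [15]. The lower bounds use Hoeffding's calculation of the second moments of $U$-statistics [16].

## 1 Theory

### 1.1 Descriptors of correlation order $\nu$

An environment is a list $X=(x_1,\dots,x_N)$ of neighbour positions in the open ball $B$ of radius $r_{\rm cut}$ around the central atom. We write $r_i=|x_i|$, and $\theta_{ij}$ for the angle between $x_i$ and $x_j$. For $\nu\le N$, a *descriptor of order $\nu$* is a map
$$
\xi(X)=\sum_{|S|=\nu} f(x_S),\tag{1}
$$
where $S$ runs over subsets of the neighbours. The function $f$ is $C^1$, takes values in a Euclidean or Hilbert space, and is invariant under $O(3)$ and under permutations of its arguments. It may depend on $N$.

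A term that involves fewer than $\nu$ atoms can be shared equally among the subsets containing them. Thus (1) covers all linear combinations of the $O(3)$-symmetrised correlations of order at most $\nu$, for any smooth smearing, cutoff and basis. Conversely, a finite-dimensional $f$ can be approximated in $C^1$ on compact sets by invariant polynomials, which give finite linear combinations of cluster expansion features.

The function $f$ can be recovered from $\xi$. For $T\subset\{1,\dots,\nu\}$, let $X_T$ consist of $N$ independent uniform draws from $(x_t)_{t\in T}$. Inclusion–exclusion gives
$$
\nu!\binom N\nu f(x_1,\dots,x_\nu)=\sum_{T\neq\emptyset}(-1)^{\nu-|T|}\,|T|^\nu\,\mathbb E\,\xi(X_T).\tag{2}
$$

### 1.2 Sensitivity at high resolution

The response to a displacement $u=(u_1,\dots,u_N)$ is the quadratic form
$$
q_X(u)=|d\xi_X[u]|^2=u^{T}\mathbf J\mathbf J^{*}u,
$$
where the Jacobian $\mathbf J$ has one row per Cartesian coordinate. We write $\delta r_i$ and $\delta\theta_{ij}$ for first-order changes under $u$. The form $q$ vanishes on the rigid rotations $L\omega=(\omega\times x_j)_j$, so we measure displacements by
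$$
|u|_\perp=\min_\omega|u-L\omega|.
$$
The matrix $I(X)=L^TL$ is the inertia tensor. The extreme nontrivial singular values $s_\pm(X)$ are the best constants in
$$
s_-^2|u|_\perp^2\le q_X(u)\le s_+^2|u|_\perp^2 .
$$
We set $\operatorname{cond}q_X=s_+/s_-$, with the value $\infty$ whenever $s_-=0$.

Every smooth invariant descriptor loses rank at symmetric structures [10]. The useful question is therefore what can be achieved almost everywhere as the resolution increases. We call $q$ a *limit form of order $\nu$* if there are descriptors $\xi^{(n)}$ of order $\nu$ such that

* their Jacobians are bounded uniformly in $n$ and $X$, and
* their forms $q^{(n)}_X$ converge to $q_X$ for almost every $X$.

The bound may depend on $N$ in any way. By (2), the gradients of the functions $f^{(n)}$ are also uniformly bounded. This is the kind of limit taken for the density in Ref. [10]: for a Gaussian of width $\sigma$, the Jacobian multiplied by $\sigma^{5/2}$ stays bounded, and its form converges wherever the atoms are distinct.

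The best attainable condition number is
$$
\kappa_\nu(N)=\inf_q\ \operatorname*{ess\,sup}_{X\in B^N}\ \operatorname{cond}q_X,
$$
where the infimum is over limit forms of order $\nu$.

### 1.3 Optimal condition numbers

**Theorem 1.** There is an absolute constant $c>0$ such that, for all $N\ge3$,
$$
\kappa_2(N)=\infty,\qquad cN^{1/4}\le\kappa_3(N)\le23\,N^{1/4}.
$$
For $N\ge\nu\ge4$, $\kappa_\nu(N)=1$.

Call a list of vectors *generic* if their lengths are distinct and any three or fewer of them are linearly independent. Generic environments form an open set of full measure.

**Theorem 2.** Let $N\ge4$ and let $\mathcal K$ be a compact set of generic environments. There is a smooth descriptor of order four, with finitely many components, whose $3N-3$ nontrivial singular values all equal $\sqrt{\det I(X)}$ at every $X\in\mathcal K$.

The power spectrum falls short of uniform sensitivity on average as well.

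**Theorem 3.** Let the neighbours be drawn independently from a fixed rotation-invariant probability density on $B$. Taking the infimum over limit forms of order two with $\mathbb E s_-^2>0$,
$$
\lim_{N\to\infty}\ \inf_q\ \frac{\mathbb E s_+^2}{\mathbb E s_-^2}=\frac85 .
$$

### 1.4 From cluster forms to features

All our constructions prescribe the response of each cluster of $\nu$ neighbours and then make the responses of different clusters orthogonal. A *cluster form* $Q$ assigns to each generic $\nu$-tuple a positive semidefinite form on its displacements. We require it to be continuous, bounded, invariant under $O(3)$ and permutations, and zero on rigid rotations. We write $Q_S$ for its value on the neighbours in $S$.

**Lemma 4.** If $Q$ is a cluster form and $2\le\nu\le N$, then $\sum_{|S|=\nu}Q_S$ is a limit form of order $\nu$. Suppose also that $Q$ is smooth and vanishes only on rigid rotations. Then on any compact set $\mathcal K$ of generic environments, $\sum_S Q_S$ is exactly the form of a smooth finite-dimensional descriptor.

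*Proof.* Generic $\nu$-tuples modulo $O(3)$ and permutations form a manifold $\mathcal M$, whose tangent vectors are displacements modulo rotations. For $\nu\ge3$ this holds because the action is free. For $\nu=2$, the ordered radii and the angle are coordinates.

We prove the second statement first, so $Q$ is a Riemannian metric on $\mathcal M$. The clusters of the environments in $\mathcal K$ fill a compact set $\mathcal K'\subset\mathcal M$. Two different clusters of one environment have different sets of radii. By compactness, their distance in $\mathcal M$ is at least some $\ell>0$.

Choose a finite vector $\chi=(\chi_a)$ of smooth functions, each with compact support of diameter less than $\ell$, such that $|\chi|\le1$ everywhere and $|\chi|=1$ near $\mathcal K'$. For small $\tau>0$, the form $Q-\tau^2|d\chi|^2$ is still a Riemannian metric. Nash's theorem states that every smooth Riemannian manifold has a smooth isometric immersion into some $\mathbb R^D$ [14]. Hence there is a map $\Psi$ with
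$$
|d\Psi|^2=Q-\tau^2|d\chi|^2 .
$$
Replace each coordinate $y$ of $\Psi$ by the pair $(b\cos(y/b),\,b\sin(y/b))$, with $b=\tau/\sqrt D$. This preserves $|d\Psi|^2$ and makes $|\Psi|=\tau$, so that $\Psi\cdot d\Psi=0$. The function $f=\chi\otimes\Psi$ therefore satisfies
$$
|df|^2=|\chi|^2\big(Q-\tau^2|d\chi|^2\big)+\tau^2|d\chi|^2\le Q,\tag{3}
$$
with equality on $\mathcal K'$. It has compact support, so it extends by zero to a smooth invariant function on $B^\nu$. For $X\in\mathcal K$, different clusters contribute to disjoint blocks $a$ of the feature vector. Hence $|d\xi|^2=\sum_SQ_S$.

For the first statement, let $g$ be the metric $|u|_\perp^2$ on $\mathcal M$. A partition of unity gives smooth metrics $Q^{(n)}$ with $Q+g/n\le Q^{(n)}\le Q+2g/n$. Apply the construction to $Q^{(n)}$ along a compact exhaustion of the generic environments. The forms converge at every generic $X$, and (3) bounds the Jacobians uniformly. ∎

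### 1.5 Two elementary examples

Suppose the atoms move on the unit circle, with azimuths $\varphi_j$. The only rigid rotation is a common shift, and
$$
N\min_\omega\sum_j(\delta\varphi_j-\omega)^2=\sum_{i<j}(\delta\varphi_i-\delta\varphi_j)^2 .
$$
After multiplication by the moment of inertia, the uniform response is a sum of pair terms. One rotation thus calls for clusters of two atoms. We shall see that three rotations call for clusters of four.

To see what goes wrong with three atoms, place $m$ neighbours near one line through the centre and $N-m$ near a perpendicular line, with $2\le m\le N/2$. Lift a minority atom out of the plane of the two lines. A triple sees this as a rigid rotation unless it contains a second minority atom, so of order $mN$ triples respond. Changing the angle between the lines instead produces a response of order $N^2$ per unit of $|u|_\perp^2$, for every $m$.

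The ratio of the two responses varies by a factor of order $N$ as $m$ varies. The best compromise leaves a factor $\sqrt N$ in $q$, and so $N^{1/4}$ in the condition number. This count is only motivation, because it ignores interference between triples. Section 3.2 controls that interference.

## 2 Uniform sensitivity at order four

Append $u$ as a fourth column to the $3N\times3$ matrix $L$. The Gram determinant of the resulting matrix equals $\det I(X)\,|u|_\perp^2$. By the Cauchy–Binet formula,
$$
\det I(X)\,|u|_\perp^2=\sum_{|R|=4}\big(\det[L\ \ u]_R\big)^2,\tag{4}
$$
where $R$ runs over sets of four rows. Each row belongs to one atom. Let $P_T(u)$ be the sum of the terms whose rows belong to exactly the atoms in $T$, so that $2\le|T|\le4$.

Each $P_T$ is positive semidefinite and depends polynomially on $x_T$ and $u_T$ alone. It is symmetric in these atoms, and it vanishes on rotations because the columns are then dependent. It is also $O(3)$-invariant. Indeed, (4) applied to the atoms in $T$ shows that $\sum_{T'\subset T}P_{T'}$ is invariant, and the claim follows by induction on $|T|$.

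For $|S|=4$ set
$$
Q_S=\sum_{T\subset S}\binom{N-|T|}{4-|T|}^{-1}P_T .
$$
Then $\sum_SQ_S=\det I(X)\,|u|_\perp^2$. Moreover $Q_S\ge N^{-2}\det I(x_S)\,|u_S|_\perp^2$, so on a generic cluster $Q_S$ vanishes only on rotations. Lemma 4 now proves Theorem 2 and gives $\kappa_4(N)=1$. A descriptor of order four is also one of order $\nu$ for $4\le\nu\le N$, which proves the last part of Theorem 1. ∎

## 3 Sensitivity of the bispectrum

### 3.1 A form with condition number of order $N^{1/4}$

For a generic environment put
$$
w_{ij}=|x_i\times x_j|^2,\qquad d_i=\sum_jw_{ij},\qquad W=\sum_{i<j}w_{ij},
$$
so that $\sum_id_i=2W$. Define
$$
Q_{ijk}(u)=\min_\omega\Big(w_{jk}|u_i-\omega\times x_i|^2+w_{ik}|u_j-\omega\times x_j|^2+w_{ij}|u_k-\omega\times x_k|^2\Big),
$$
$$
q_a=\sum_{i<j<k}Q_{ijk}+W\sum_i(\delta r_i)^2,\qquad q_b=\sum_{i<j}w_{ij}\min(r_i^2,r_j^2)\,(\delta\theta_{ij})^2 .
$$
After expanding $W$, each term is a bounded invariant form on at most three atoms that vanishes on rotations. By Lemma 4,
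$$
q=q_a+\sqrt N\,q_b
$$
is a limit form of order three.

Let $m_{ij}=\min(1,r_j^2/r_i^2)$ and $t=\max_i\sum_jm_{ij}w_{ij}$. Taking $\omega=0$ gives $q_a\le2W|u|^2$. The inequality $|\delta\theta_{ij}|\le|u_i|/r_i+|u_j|/r_j$ gives $q_b\le2t|u|^2$. Hence
$$
s_+^2\le2\big(W+\sqrt N\,t\big).\tag{5}
$$

The lower bound on $s_-$ comes from using two atoms as a reference frame. We claim that for $i\ne j$,
$$
w_{ij}|u|_\perp^2\le16\Big(\sum_{k\ne i,j}Q_{ijk}+d_j(\delta r_i)^2+d_i(\delta r_j)^2+d_jr_i^2(\delta\theta_{ij})^2\Big).\tag{6}
$$
Write $\sqrt{w_{ij}}\,x_k=\alpha x_i+\beta x_j+h\,x_i\times x_j$. Then $w_{jk}=\alpha^2+h^2r_j^2$ and $w_{ik}=\beta^2+h^2r_i^2$. For any vector $\eta$ we have $\eta\times(x_i\times x_j)=(\eta\times x_i)\times x_j+x_i\times(\eta\times x_j)$, and so
$$
\sqrt{w_{ij}}\,|\eta\times x_k|\le(|\alpha|+|h|r_j)\,|\eta\times x_i|+(|\beta|+|h|r_i)\,|\eta\times x_j| .
$$
Squaring gives
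$$
w_{ij}|\eta\times x_k|^2\le4\big(w_{jk}|\eta\times x_i|^2+w_{ik}|\eta\times x_j|^2\big).\tag{7}
$$

Subtract a rotation from $u$ to obtain $v$, with $v_j$ parallel to $x_j$ and $v_i$ in the plane of $x_i$ and $x_j$. Then
$$
|v_j|^2=(\delta r_j)^2,\qquad|v_i|^2=(\delta r_i)^2+r_i^2(\delta\theta_{ij})^2 .
$$
Let $v'$ be the residual that attains the minimum in $Q_{ijk}$. Since $v-v'$ is a rotation, (7) yields
$$
\begin{aligned}
w_{ij}|v_k|^2&\le2w_{ij}|v'_k|^2+8\big(w_{jk}|v_i-v_i'|^2+w_{ik}|v_j-v_j'|^2\big)\\
&\le16\big(Q_{ijk}+w_{jk}|v_i|^2+w_{ik}|v_j|^2\big).
\end{aligned}
$$
For $k=i,j$ the last bound holds without the term $Q_{ijk}$. Summing over $k$ proves (6).

We use (6) in two ways. First, order each pair so that $r_i<r_j$, and keep it if $d_j\le4Nw_{ij}$. The weights $w_{ij}$ of the discarded pairs sum to at most $\sum_jd_j/4=W/2$. Summing (6) over the remaining pairs gives
$$
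W|u|_\perp^2\le128\,(q_a+Nq_b)\le128\sqrt N\,q.\tag{8}
$$

Second, fix an index $i$ that attains $t$, and keep $j$ if $d_j\le4Ww_{ij}/t$. The discarded indices contribute at most $t/2$ to $\sum_jm_{ij}w_{ij}$. Multiply (6) by $m_{ij}\le1$ and sum over the remaining $j$. Since $m_{ij}r_i^2=\min(r_i^2,r_j^2)$,
$$
t\,|u|_\perp^2\le128\big(q_a+(W/t)\,q_b\big).
$$
If $t\ge W/\sqrt N$, this gives $t|u|_\perp^2\le128\,q$. If $t<W/\sqrt N$, the same conclusion follows from (8). Combining it with (8),
$$
s_-^2\ge\frac{W+\sqrt N\,t}{256\sqrt N}.
$$
With (5), we obtain $(\operatorname{cond}q)^2\le512\sqrt N$, and therefore $\kappa_3(N)\le23N^{1/4}$. ∎

### 3.2 The exponent cannot be improved

Let $q$ be a limit form of order three with $\operatorname{cond}q\le\kappa$ almost everywhere. We write $a\lesssim b$ for $a\le Cb$ with an absolute constant $C$, and we prove that $N\lesssim\kappa^4$. We may assume that $N$ is large and that $\kappa^2\le c_0N$ for a small absolute constant $c_0$, since otherwise the conclusion is immediate. Rescale so that $r_{\rm cut}=2$, and put $\varepsilon=N^{-2}$.

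#### Cross-shaped environments

Use cylindrical coordinates $(\rho,\varphi,z)$. A set of points is a *cross* if every point has $|\rho-1|<\varepsilon$ and $|z|<\varepsilon$, and the difference between any two azimuths is either

* at distance less than $2\varepsilon$ from $\pi\mathbb Z$ (the points are in the *same arm*), or
* at distance less than $\varepsilon$ from $\pi/2+\pi\mathbb Z$ (they are in *different arms*).

A cross has at most two arms. The environments that are crosses form an open set $\Omega$. Define
$$
\Lambda=\operatorname*{ess\,sup}_\Omega s_+ ,
$$
which is finite and positive.

A *box* is the distribution that is uniform in $(\rho,\varphi,z)$ on a product of three compact intervals of positive length. A *law* is a finite mixture of boxes. Below, atoms are always independent, and the supports of laws used together always form a cross.

We suppress the index of $f^{(n)}$ and $\xi^{(n)}$. For a random quantity $Y$ built from them we write
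$$
\|Y\|=\limsup_{n}\big(\mathbb E|Y|^2\big)^{1/2}.
$$
Dominated convergence gives $\|d\xi[u]\|^2=\mathbb E\,q(u)$ for every bounded displacement field $u$.

Let $\mathbb E_j$ denote the average over the $j$th argument of $f$. Let $\partial$ be one of $\partial_\rho,\partial_\varphi,\partial_z$, acting on the first argument. When the three arguments have laws $\mu_1,\mu_2,\mu_3$, set
$$
\mathcal E_\partial(\mu_1;\mu_2,\mu_3)=N^2\|\partial f\|^2+N^3\|\mathbb E_2\partial f\|^2+N^3\|\mathbb E_3\partial f\|^2+N^4\|\mathbb E_2\mathbb E_3\partial f\|^2 .
$$

In a sum over clusters, the expected scalar product of two terms is unchanged if each term is first averaged over the atoms that it does not share with the other. Counting overlaps and applying Cauchy–Schwarz gives
$$
\Big\|\sum_{j<k}\partial f(x_i,x_j,x_k)\Big\|^2\lesssim\max_{j,k}\mathcal E_\partial(\mu_i;\mu_j,\mu_k),\tag{9}
$$
$$
\Big\|\sum_{k}\partial f(x_i,x_j,x_k)\Big\|^2\lesssim\frac1N\max_k\Big(N^2\|\partial f\|^2+N^3\|\mathbb E_3\partial f\|^2\Big).\tag{10}
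$$
Here $i,j,k$ are distinct, and the norms on the right of (10) use the laws $(\mu_i,\mu_j,\mu_k)$.

Suppose that $j$ and $k$ range over at least $N/2$ atoms with a common law $\mu$. The two averages in each scalar product then coincide, so every scalar product is a square. The same count gives the reverse inequality
$$
\mathcal E_\partial(\mu_i;\mu,\mu)\lesssim\Big\|\sum_{j<k}\partial f(x_i,x_j,x_k)\Big\|^2.\tag{11}
$$

Finally, let $\bar\mu=(\mu_2+\mu_3)/2$. We have $\mu_2,\mu_3\le2\bar\mu$ and $\mu_3=2\bar\mu-\mu_2$. On symmetric functions we also have $2\mu_2\otimes\mu_3=4\bar\mu\otimes\bar\mu-\mu_2\otimes\mu_2-\mu_3\otimes\mu_3$. Applying these relations term by term gives
$$
\mathcal E_\partial(\mu_1;\mu_2,\mu_3)\lesssim\max_{\mu\in\{\mu_2,\mu_3,\bar\mu\}}\mathcal E_\partial(\mu_1;\mu,\mu).\tag{12}
$$
When it runs over all $N-1$ other atoms, the sum in (11) is a derivative of $\xi$. Hence, for all laws,
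$$
\mathcal E_\partial\lesssim\Lambda^2,\qquad\|\nabla f\|\lesssim\Lambda/N.\tag{13}
$$

#### Coherent response

Averaging over the atom that is being differentiated gives a much smaller bound:
$$
\|\mathbb E_1\partial f\|\lesssim\Lambda N^{-5/2}.\tag{14}
$$
To prove it, let $X$ and $X'$ be joined by a path in $\Omega$ that is straight in cylindrical coordinates and has Euclidean length $\ell$. Then
$$
\limsup_n|\xi(X)-\xi(X')|\le\Lambda\ell .
$$
This follows by integrating the Jacobian along small translates of the path, averaging over the translates, and applying dominated convergence. The uniform bound on the Jacobians then lets the translations tend to zero. In particular, the estimate holds when some atoms coincide.

Now move the first argument of $f$ by a coordinate distance $h$ within its box. Every environment $X_T$ in (2) stays in $\Omega$ and moves by at most $2\sqrt N h$. The limit superior of the change in $f$ is therefore $\lesssim\Lambda N^{-5/2}h$. On each box, $\mathbb E_1\partial f$ is an average of difference quotients between opposite faces. These quotients are uniformly bounded, so the reverse Fatou lemma proves (14).

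#### Out-of-plane response

Rotate a triple about the horizontal axis that has the azimuth of $x_3$. Atoms in the arm of $x_3$ have velocity $O(\varepsilon)$, and atoms in the other arm have velocity $\pm e_z+O(\varepsilon)$. Invariance of $f$ gives
$$
|\partial_{z_1}f|\lesssim\varepsilon|\nabla f|\qquad\text{if $x_1$ is alone in its arm},\tag{15}
$$
$$
|\partial_{z_1}f\pm\partial_{z_2}f|\lesssim\varepsilon|\nabla f|\qquad\text{if $x_3$ is alone in its arm}.\tag{16}
$$
The sign in (16) is constant on a triple of boxes. Define
$$
\lambda^2=\sup\Big(N^2\|\partial_zf\|^2+N^3\|\mathbb E_3\partial_zf\|^2\Big),\qquad\gamma^2=\frac{\kappa^2\lambda^2+\Lambda^2}{N}.\tag{17}
$$
The supremum is over triples of boxes with the first two in one arm and the third in the other. It is finite by (13). By convexity, it also bounds the same expression for laws arranged in this way.

#### Unbalanced structure

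Suppose that $x_1,x_2$ lie in one arm and $x_3,\dots,x_N$ in the other. Let $u$ move only $x_1$, by $e_z$. Then $|u|_\perp\gtrsim1$, because $|\omega|\lesssim|\omega\times x_2|+|\omega\times x_3|$ for every $\omega$. Also,
$$
d\xi[u]=\sum_{k\ge3}\partial_zf(x_1,x_2,x_k)+\sum_{3\le j<k}\partial_zf(x_1,x_j,x_k).
$$
The first sum has norm $\lesssim\lambda/\sqrt N$ by (10). The second has norm $\lesssim\varepsilon N\Lambda=\Lambda/N$ by (13) and (15). Consequently
$$
\mathbb E s_+^2\le\kappa^2\,\mathbb E s_-^2\lesssim\gamma^2.\tag{18}
$$

We deduce that, if $\mu_2$ and $\mu_3$ lie in the same arm and $\mu_1$ lies in either one of the arms, then
$$
\mathcal E_\partial(\mu_1;\mu_2,\mu_3)\lesssim\gamma^2.\tag{19}
$$
By (12), it suffices to treat $\mu_2=\mu_3=\mu$. Give $x_4,\dots,x_N$ the law $\mu$, and complete the environment as follows.

* If $\mu_1$ lies in the other arm, take $x_1,x_2\sim\mu_1$ and $x_3\sim\mu$, and set $i=1$.
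* If $\mu_1$ lies in the same arm, the azimuths of both supports lie, modulo $\pi$, in an interval shorter than $2\varepsilon$. Draw $x_1,x_2$ from a small box at right angles to the midpoint of this interval. Take $x_3\sim\mu_1$ and set $i=3$.

In both cases (18) applies. The derivative of $\xi$ with respect to atom $i$ differs from $\sum_{4\le j<k}\partial f(x_i,x_j,x_k)$ by two sums of the type (10). By (13), each has squared norm $\lesssim\Lambda^2/N\le\gamma^2$. Inequality (11) now gives (19).

#### General structure

We next show that $\lambda$ controls the response throughout $\Omega$. By the Lebesgue density theorem, there are boxes $b_1,\dots,b_N$ for the atoms with $\mathbb E s_+^2\ge\Lambda^2/2$. The $N$ vertical single-atom displacements are orthonormal, and the rotations span three dimensions. The values of $q$ on these displacements therefore sum to at least $(N-3)s_-^2$. By (9),
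$$
\Lambda^2/\kappa^2\lesssim\max_{i,j,k}\mathcal E_{\partial_z}(b_i;b_j,b_k).
$$

If $b_j$ and $b_k$ lie in the same arm, we use (19). Otherwise, order them so that $b_j$ shares an arm with $b_i$. Two of the four terms of $\mathcal E_{\partial_z}$ are then bounded by $\lambda^2$. For the other two, (13), (14) and (16) give
$$
\|\mathbb E_2\mathbb E_3\partial_{z_1}f\|\le\|\mathbb E_2\partial_{z_1}f\|\lesssim\|\mathbb E_2\partial_{z_2}f\|+\varepsilon\Lambda/N\lesssim\Lambda N^{-5/2},
$$
so they contribute $\lesssim\Lambda^2/N$. Thus $\Lambda^2/\kappa^2\lesssim\lambda^2+\gamma^2$. Since $\kappa^2\le c_0N$, the term $\Lambda^2/N$ in $\gamma^2$ can be absorbed on the left. We obtain
$$
\Lambda^2\lesssim\kappa^2\lambda^2,\qquad N\gamma^2\lesssim\kappa^2\lambda^2.\tag{20}
$$
In particular $\lambda>0$.

#### Symmetric structure

Choose boxes $b_1,b_2,b_3$ that attain at least half of the supremum in (17). Let $R$ be the reflection in the vertical plane through the middle azimuth of $b_3$, so that $Rb_3=b_3$.

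The five boxes $b_1,b_2,Rb_1,Rb_2,b_3$ still form a cross. Indeed, $R$ preserves the condition between $b_3$ and the other arm. Any two points of the other arm then satisfy the $2\varepsilon$ condition, by comparison with a point of $b_3$.

Put
$$
\mu'=\tfrac14(b_1+b_2+Rb_1+Rb_2),\qquad\mu_p=(1-p)\,b_3+p\,\mu',\qquad p\in\{\tfrac13,\tfrac23\}.
$$
Both laws $\mu_p$ are invariant under $R$ and give weight at least $1/12$ to each of $b_1,b_2,b_3$. Moreover $b_3=2\mu_{1/3}-\mu_{2/3}$. Hence $\lambda^2\lesssim\max_p\mathcal E_{\partial_z}(\mu_p;\mu_p,\mu_p)$. Draw all $N$ atoms from the law $\mu_p$ that attains this maximum. Then (11) gives
$$
\mathbb E s_+^2\gtrsim\lambda^2.\tag{21}
$$

Let $u$ rotate the $m$ atoms in the arm of $\mu'$ about the $z$ axis at unit rate, leaving the others fixed. For two atoms in different arms, $|\delta(x_i\cdot x_j)|\ge1/2$, and this quantity is unchanged if a rigid rotation is subtracted from $u$. Using $\min(m,N-m)$ disjoint pairs gives
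$$
|u|_\perp^2\gtrsim\min(m,N-m).
$$
By Chebyshev's inequality, this minimum is below $N/4$ with probability $O(1/N)$. By (20), that event contributes $\lesssim\Lambda^2/N\lesssim c_0\lambda^2$ to (21). For small $c_0$ it follows that
$$
\mathbb E\,q(u)\gtrsim N\lambda^2/\kappa^2.\tag{22}
$$

To bound the same quantity from above, write $d\xi[u]=\sum_{i<j<k}h(x_i,x_j,x_k)$ with $h=df[u]$. Counting overlaps gives
$$
\mathbb E\,q(u)\lesssim\sum_{T\subset\{1,2,3\}}N^{3+|T|}\,\|\mathbb E_Th\|^2,
$$
where $\mathbb E_T$ averages over the arguments in $T$. The term with $|T|=3$ vanishes, because $R$ preserves $\mu_p$ and changes the sign of $h$.

For the other terms, split according to the arms of the three atoms. If they share an arm, $h=0$ by rotational invariance. Otherwise $h$ is, up to sign, the $\varphi$-derivative of $f$ with respect to the atom that is alone in its arm. We use (14) when that atom belongs to $T$, and (19) when it does not. This gives
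$$
\|\mathbb E_Th\|^2\lesssim\Lambda^2N^{-5}+\gamma^2N^{-2-|T|}\qquad(|T|\le2).
$$
With (20),
$$
\mathbb E\,q(u)\lesssim\Lambda^2+N\gamma^2\lesssim\kappa^2\lambda^2 .
$$
Comparison with (22) yields $N\lesssim\kappa^4$. ∎

## 4 Sensitivity of the power spectrum

### 4.1 Nearly planar structures

Let $N\ge3$, and suppose that a limit form of order two has $\operatorname{cond}q\le\kappa<\infty$ almost everywhere.

Let $x_1,x_2$ span a plane $\Pi$. Choose $y_3,\dots,y_{N+1}\in\Pi\cap B$ so that no two of these $N+1$ vectors are parallel, and take $x_j$ within a small distance $h$ of $y_j$. For $2\le k\le N+1$, let $X_k$ be the environment obtained by deleting $x_k$. By Fubini's theorem, for almost every $(x_1,x_2)$ and every $h>0$, we can choose the $x_j$ so that the forms converge and $\operatorname{cond}q\le\kappa$ at all the $X_k$.

Move $x_1$ along the unit normal to $\Pi$. This displacement has $|u|_\perp$ bounded below independently of $h$, because two non-parallel neighbours stay fixed. The function $f(x_1,x_j)$ depends only on two lengths and an angle, so its derivative in $x_1$ normal to the plane of $x_1$ and $x_j$ vanishes. That plane makes an angle $O(h)$ with $\Pi$, and $\nabla f^{(n)}$ is uniformly bounded. Hence $s_-(X_k)=O(h)$ and $s_+(X_k)=O(\kappa h)$.

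On the other hand,
$$
\nabla_1f(x_1,x_2)=\frac1{N-1}\sum_{k=2}^{N+1}\nabla_1\xi(X_k)-\nabla_1\xi(X_2).
$$
Letting $n\to\infty$ and then $h\to0$ shows that $\nabla f^{(n)}\to0$ almost everywhere. Thus $q=0$ almost everywhere, which contradicts the finiteness of its condition number. So $\kappa_2(N)=\infty$, and Theorem 1 is proved. ∎

### 4.2 Random isotropic structures

We now prove Theorem 3. Write $x=r\hat x$ and $m_2=\mathbb E r^2$.

#### Two families of deformations

For orthonormal real spherical harmonics $Y_{l\alpha}$, with $\nabla$ the gradient on the unit sphere, consider the displacement fields
$$
a_\alpha(x)\propto r\,\nabla Y_{2\alpha}(\hat x),\qquad b_\alpha(x)\propto r\,\hat x\times\nabla Y_{3\alpha}(\hat x).
$$
Scale each family so that $\sum_\alpha|a_\alpha|^2=\sum_\alpha|b_\alpha|^2=r^2$. Both families preserve radii. For two atoms at angle $\theta$, differentiating the addition theorem gives, with $P_l$ the Legendre polynomials,
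$$
\sum_\alpha\delta\theta[a_\alpha]^2=1+\frac{\partial_\theta^2P_2(\cos\theta)}{P_2'(1)}=2\sin^2\theta,
$$
$$
\sum_\alpha\delta\theta[b_\alpha]^2=1-\frac{P_3'(\cos\theta)}{P_3'(1)}=\frac54\sin^2\theta .
$$
The ratio is $8/5$ at every angle.

For any of these fields, $d\xi=\sum_{i<j}g(x_i,x_j)$ with $g=\partial_\theta f\,\delta\theta$. Therefore
$$
\mathbb E|d\xi|^2=\tbinom N2\,\mathbb E|g|^2+N(N-1)(N-2)\,\mathbb E|\mathbb E_2g|^2+\tbinom N2\tbinom{N-2}2\,|\mathbb Eg|^2 .
$$
For $b_\alpha$ the last two terms vanish. To see this, average $\delta\theta$ over rotations of the second atom about the first. The contribution from the motion of the first atom cancels by symmetry. The contribution from the second is proportional to the flux of a divergence-free field on the sphere through a circle, which is zero.

For $a_\alpha$ the last two terms are non-negative. Passing to the limit form, we obtain
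$$
\sum_\alpha\mathbb E\,q(a_\alpha)\ge\frac85\sum_\alpha\mathbb E\,q(b_\alpha).\tag{23}
$$

#### Atypical structures

We must exclude the possibility that $q$ is concentrated on rare environments. Let $F$ be a bounded vector-valued sum of functions of at most two atoms, normalised so that $\mathbb E|F|^2=1$. Its Hoeffding decomposition [16,17] has degree at most two, so
$$
\sum_i\mathbb E|F-\mathbb E_iF|^2\le2,
$$
where $\mathbb E_i$ averages over atom $i$.

Let $Z=\sum_i\phi(x_i)$, with $|\phi|\le1$ and $\mathbb E\phi=0$. Put $Z_i=Z-\phi(x_i)$ and $V=\mathbb E[|F|^2Z^2]$. Then
$$
V=\sum_i\mathbb E\big[|F|^2\phi(x_i)^2\big]+\sum_i\mathbb E\big[(|F|^2-|\mathbb E_iF|^2)\,\phi(x_i)Z_i\big].
$$
Both $Z_iF$ and $Z_i\mathbb E_iF$ have $L^2$ norm at most $\sqrt V+1$. Cauchy–Schwarz therefore gives $V\le N+2\sqrt{2N}(\sqrt V+1)$, so $V=O(N)$.

Fix $\eta>0$, and let $G$ be the event on which
$$
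\sum_\alpha|a_\alpha|^2\le(1+\eta)Nm_2,\qquad\sum_\alpha|b_\alpha|_\perp^2\ge(1-\eta)Nm_2,
$$
where the fields are regarded as displacements of all $N$ atoms. We have $\mathbb E[x\times b_\alpha(x)]=0$ and $\mathbb E I=\tfrac23Nm_2\,\mathrm{Id}$. Hence $G$ holds whenever a fixed finite list of empirical means of bounded functions lie close enough to their expectations. The bound on $V$ gives
$$
\mathbb E\big[|F|^2\mathbf 1_{G^c}\big]\le(C/N)\,\mathbb E|F|^2,
$$
with $C$ depending only on $\eta$ and the density.

Apply this to $F=d\xi^{(n)}[a_\alpha]$ and to the Cartesian derivatives of $\xi^{(n)}$, and let $n\to\infty$. Using $s_-^2\le\operatorname{tr}q/(3N-3)\le s_+^2$, we find
$$
(1-C/N)\sum_\alpha\mathbb E\,q(a_\alpha)\le(1+\eta)Nm_2\,\mathbb E s_+^2,
$$
$$
\sum_\alpha\mathbb E\,q(b_\alpha)\ge(1-\eta)Nm_2\big(\mathbb E s_-^2-(C/N)\,\mathbb E s_+^2\big).
$$
Since $\eta$ is arbitrary, (23) implies $\mathbb E s_+^2/\mathbb E s_-^2\ge8/5-o(1)$, uniformly over limit forms.

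#### An optimal form

Let $v_i$ be the part of $u_i$ perpendicular to $x_i$, so that $r_ir_j\,\delta\cos\theta_{ij}=v_i\cdot x_j+x_i\cdot v_j$. By Lemma 4,
$$
q(u)=\sum_{i<j}r_i^2r_j^2\,(\delta\cos\theta_{ij})^2+\frac{Nm_2}3\sum_i(\delta r_i)^2
$$
is a limit form of order two.

If $u$ is orthogonal to the rotations, the matrix $A=\sum_iv_ix_i^T$ is symmetric and traceless. With $M=\sum_ix_ix_i^T$, the first sum in $q$ equals $\sum_iv_i^TMv_i+\operatorname{tr}A^2$. The law of large numbers gives $M/N\to(m_2/3)\,\mathrm{Id}$.

For a symmetric traceless matrix $H$ of unit Frobenius norm, the part of $Hx$ perpendicular to $x$ has mean square $m_2(1/3-2/15)=m_2/5$. Applying Cauchy–Schwarz to $\operatorname{tr}(AH)=\sum_iv_i\cdot Hx_i$ and maximising over $H$ gives
$$
\operatorname{tr}A^2\le N\big(m_2/5+o(1)\big)\,|v|^2
$$
in probability. The nontrivial eigenvalues of $q/N$ therefore lie between $m_2/3-o(1)$ and $8m_2/15+o(1)$ in probability. They are also bounded by a constant, so $\mathbb E s_+^2/\mathbb E s_-^2\le8/5+o(1)$. This proves Theorem 3. ∎

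## 5 Conclusions

The uniform sensitivity that Ref. [10] established for the neighbour density can be recovered after symmetrisation. Four is the smallest correlation order at which linear descriptors can do this for every number of neighbours, in the limits considered here. At order four, only the overall scale $\sqrt{\det I}$ of the response depends on the environment. At orders two and three, no choice of basis, smearing or weights removes the imbalance for large $N$. At order three the best worst-case condition number is of order $N^{1/4}$.

The results have some limits. The constructions are existence results and give no useful bound on the number of features. The lower bounds assume linear, $O(3)$-invariant descriptors with bounded Jacobians, so they do not cover nonlinear transformations of the features or pseudoscalar bispectrum components. The bound for $\nu=3$ uses closely spaced atoms, and it does not explain the particular values observed for methane.

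It remains to find the growth of $\kappa_3$ at a fixed minimum separation and density, the analogue of the constant $8/5$ for the bispectrum, and the size of basis needed to approach uniform sensitivity at order four.

## Data and software availability

No data or software are associated with this article.
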